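# Wasserstein Barycenters of Regularly Sampled Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions in patient monitoring often depend on how long a signal spends at each level. The distribution that records this is the occupation measure of the signal's path, and it is estimated from equally spaced readings. Existing guarantees for empirical Wasserstein barycenters and for distributional matrix completion treat these readings as independent draws. We determine the error when they come from a continuous path. For paths that behave like fractional Brownian motion with any Hurst index $H\in(0,1)$, the squared 2-Wasserstein error of $n$ readings, multiplied by $n^{1+H}$, converges to an explicit constant times the *range* of the path. For the barycenter of $k$ paths, the error is $1/(kn^{1+H})+n^{-\min(2,1+2H)+o(1)}$ in order, uniformly in $k$, and both exponents are sharp. No estimator and no adaptive reading schedule improves the first term. When that term dominates, the barycenter quantile process has no functional limit, but the realized error can be computed from the data to first order.

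## 1 Introduction

Many distribution-valued data sets are built from time series. A device records a signal during a window, the time stamps are discarded, and the remaining values are treated as a sample. The distribution being estimated is then the *occupation measure* of the window, which gives each set the fraction of time that the signal spends in it.

Feitelberg, Choi, Agarwal and Dwivedi (2024), henceforth FCAD, impute such distributions with Dist-NN, which averages similar windows by their Wasserstein barycenter. Their theory rests on a squared error bound of order $1/(nk)+\log^2 n/n^2$ for $k$ distributions with $n$ independent draws each, and on a Brownian-bridge limit. A monitor, however, reads one continuous path on a grid.

In this paper, we ask: *how accurate is the empirical Wasserstein barycenter when each distribution is the occupation measure of a path read at equally spaced times?* We find that the dependence between readings helps, and that it changes both the rate and the form of the limit theory.

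### 1.1 Our approach: counting visits to a level

Let $L(x)$ be the occupation density at level $x$. The empirical distribution function errs at $x$ only when the path crosses $x$ between readings. Its variance should therefore be proportional to $n^{-1-H}L(x)$. To first order, the squared Wasserstein distance integrates the squared error against $dx/L(x)$. The density cancels, which leaves the length of the range.

The difficulty is that $L$ is random, depends on the error, and is not bounded below. We split the path into a smooth part and an independent part with short-range dependence, and we count the visits to each level at every scale. A supermartingale argument shows that rarely visited levels contribute little to the variance. A second argument, which stretches the window, gives their sharp contribution to the bias.

### 1.2 Motivating example: intensive-care monitoring

The hypotension burden of a window is the mass that its occupation measure places below a threshold. It is a property of the realized path, rather than of a stationary marginal law. In their intensive-care study, FCAD keep roughly one reading in five to make the sample closer to independent. In our model, this thinning asymptotically multiplies a window's squared error by $5^{1+H}$, which is about 11 for Brownian paths.

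### 1.3 Contributions

1. **A limit law for one window (Sec. 3.2).** The rescaled squared error converges in every $L^p$ to $\sqrt{2/\pi}\,|\zeta(-H)|$ times the scale times the range, where $\zeta$ is the Riemann zeta function.
2. **A sharp multiplicative rate (Sec. 3.3).** We find the barycenter risk uniformly in $k$, with the exact variance constant and the exact bias exponent. For Brownian motion we find both constants.
3. **Inference and optimality (Secs. 3.4, 3.5 and 4).** We give confidence balls of asymptotically exact radius, a matching lower bound over adaptive reading schedules, and the resulting variance bound for Dist-NN.

### 1.4 Related work

**Empirical Wasserstein barycenters.** Bobkov and Ledoux (2019) study one empirical distribution on the line. Bigot et al. (2018) and FCAD study barycenters of many. Peng et al. (2026) consider sparse sampling, and Bourarach, Heck and Patilea (2026) obtain minimax rates for a population barycenter. These barycenter results assume independent draws within each distribution. As in FCAD, our target is the barycenter of the realized collection.

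**Occupation times.** The time that a diffusion spends below a *fixed* level is estimated at rate $n^{-3/4}$ (Ngo and Ogawa, 2011). For Brownian motion, Ivanovs and Podolskij (2020) find the optimal estimator and a limiting variance proportional to the local time. Altmeyer (2021) gives bounds for non-Markov processes, including fractional Brownian motion. The exponent $1+H$ is the one suggested by this work, and we do not claim it as new at a fixed level. Zeta constants are also classical in systematic sampling (Matheron, 1971). Our contribution is to invert the distribution function over the whole range and to control the bias that survives averaging. Huesmann, Mattesini and Trevisan (2022) study a different limit, the long-time convergence of occupation measures on a torus.

**Quantiles of paths.** We use Wendel's (1960) identity for the order statistics of a random walk, whose Brownian version is due to Dassios (1995). Our linearization follows Bahadur (1966). Splitting fractional Brownian motion into independent scales is a standard device, used for example by Talagrand (1995).

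### 1.5 Organization

Sec. 2 gives the model, Sec. 3 the barycenter theory, and Sec. 4 the consequence for matrix completion. Sec. 5 discusses limitations. All proofs are in the appendices.

## 2 Setup and assumptions

### 2.1 Problem setup

A *window* is a continuous process $(X_s)_{s\in[0,1]}$. Its occupation measure, empirical distribution and range are
$$\nu=\int_0^1\delta_{X_s}\,ds,\qquad \hat\nu_n=\frac1n\sum_{i=1}^n\delta_{X_{i/n}},\qquad R=\max X-\min X.$$
Let $F,F_n$ be the distribution functions of $\nu,\hat\nu_n$, and let $Q,Q_n$ be their quantile functions. Put $\Delta=Q_n-Q$.

### 2.2 Distance and averaging

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$. Then $W_2(\hat\nu_n,\nu)=\|\Delta\|$. Given $k$ windows, let $\bar\nu$ be the barycenter of their occupation measures and $\hat{\bar\nu}_n$ that of their empirical distributions. Barycenters average quantile functions, so
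$$W_2(\hat{\bar\nu}_n,\bar\nu)=\Big\|\frac1k\sum_{j=1}^k\Delta_j\Big\|.\tag{1}$$

### 2.3 Regular windows

Fix $H\in(0,1)$ and $\Gamma\ge1$. Standard fractional Brownian motion (fBm) is the centered Gaussian process $B$ with $B_0=0$ and $\mathbb E(B_s-B_u)^2=|s-u|^{2H}$.

**Definition 1 (Regular window).** A window is *regular with scale* $\tau\in[1/\Gamma,\Gamma]$ if the law of $(X-X_0)/\tau$ has a density with respect to the law of standard fBm, and this density has second moment at most $\Gamma$ under the fBm law.

**Example 1 (Location, scale and trend).** Let $X=a+\tau(B+f)$, where $a$ is arbitrary and $f$ is a deterministic Cameron–Martin function. The second moment is $\exp(\|f\|_{\rm CM}^2)$.

**Example 2 (Feedback).** Let $H=1/2$ and $dX_s=b_s\,ds+\tau\,dB_s$, with any adapted drift satisfying $|b_s|\le b$. By Girsanov's theorem, the second moment is at most $e^{b^2/\tau^2}$.

**Assumption 1.** The windows $X_1,\dots,X_k$ are independent and regular, with scales $\tau_j$ and ranges $R_j$. Their laws may differ.

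We write
$$c_H=\sqrt{2/\pi}\,|\zeta(-H)|,\qquad \beta=\min(2,\,1+2H).$$
All limits are as $n\to\infty$. Constants and $o(1)$ terms are uniform over regular windows and over $k$.

## 3 Convergence and inference for barycenters of sampled paths

### 3.1 Prior rates

FCAD (Prop. 1) prove the rate $O_p(1/(nk)+\log^2n/n^2)$ for independent draws from smooth densities bounded below, with $k$ at most polynomial in $n$. Independent draws from $\nu$ correspond to reading the path at independent uniform times. Under that design the empirical barycenter cannot beat $1/(nk)$, because $W_2$ dominates the difference of the means.

On a grid, matching each time to the next reading gives $W_2^2(\hat\nu_n,\nu)=O_p(n^{-2H})$. Combining fixed-level rates with $W_2^2\le W_1W_\infty$ improves this to about $n^{-(1+3H)/2}$. Neither bound is sharp, and neither shows a gain from averaging.

### 3.2 The error of one window

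**Theorem 1 (Range law).** *For a regular window and every $p\ge1$,*
$$\mathbb E\,\big|\,n^{1+H}W_2^2(\hat\nu_n,\nu)-c_H\,\tau R\,\big|^p\to0.$$

The limit depends on $\nu$ only through the length of its support. It also involves no randomness beyond the path. For independent draws, in contrast, the limit is a random quadratic functional of a Brownian bridge.

### 3.3 A multiplicative rate, uniformly in the number of windows

The next result shows that the error is much smaller in each fixed direction than in norm.

**Theorem 2 (Directional error and bias).** *For standard fBm,*
$$n^{-\beta-o(1)}\le\|\mathbb E\Delta\|^2\le\sup_{\|f\|=1}\mathbb E\langle\Delta,f\rangle^2\le n^{-\beta+o(1)}.$$
*For every regular window, $\sup_{\|f\|=1}\mathbb E|\langle\Delta,f\rangle|\le n^{-\beta/2+o(1)}$.*

**Theorem 3 (Risk of the empirical barycenter).** *Under Assumption 1, uniformly in $k\ge1$,*
$$\mathbb E\,W_2^2(\hat{\bar\nu}_n,\bar\nu)=(1+o(1))\,\frac{c_H}{k^2n^{1+H}}\sum_{j=1}^k\tau_j\,\mathbb ER_j+b_{n,k},\qquad 0\le b_{n,k}\le n^{-\beta+o(1)},$$
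*where $b_{n,k}=\|k^{-1}\sum_j\mathbb E\Delta_j\|^2$. The first term has exact order $1/(kn^{1+H})$. For standard fBm windows, $b_{n,k}=n^{-\beta+o(1)}$.*

Thus averaging helps until $k=n^{\min(H,1-H)+o(1)}$. In the Brownian case the whole transition is explicit.

**Corollary 1 (Brownian windows).** *For independent standard Brownian windows, uniformly in $k\ge1$,*
$$\mathbb E\,W_2^2(\hat{\bar\nu}_n,\bar\nu)=(1+o(1))\left[\frac{\zeta(3/2)}{\pi^2\,k\,n^{3/2}}+\frac{\log n}{12\pi\,n^2}\right].$$

### 3.4 Confidence balls

Let $\hat R_j$ be the range of the readings of window $j$. Let $\hat V_j=\sum_{i=1}^{n-1}|X_{j,(i+1)/n}-X_{j,i/n}|$ be their total variation, and let $\hat V_j^{(2)}$ be the corresponding sum at lag two.

**Theorem 4 (The realized error is observable).** *Let Assumption 1 hold, with $k\le n^\gamma$ for a fixed $0\le\gamma<\min(H,1-H)$. Then*
$$\frac{W_2^2(\hat{\bar\nu}_n,\bar\nu)}{\hat e}\to1\ \text{ in probability},\qquad\text{where}\quad \hat e=\frac{|\zeta(-H)|}{k^2n^2}\sum_{j=1}^k\hat V_j\hat R_j.$$
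*The same holds when $H$ is replaced in $\hat e$ by $\hat H=\log_2\big(\sum_j\hat V_j^{(2)}/\sum_j\hat V_j\big)$.*

For any $a\in(0,1)$, the ball around $\hat{\bar\nu}_n$ with squared radius $(1+a)\hat e$ therefore contains $\bar\nu$ with probability tending to one. With squared radius $(1-a)\hat e$, the probability tends to zero.

**Remark 1 (No functional central limit theorem).** In this regime, the norm of $\sqrt{n^{1+H}/k}\,\sum_j\Delta_j$ is bounded away from zero and infinity in probability. Its inner product with each fixed $f$ tends to zero (App. D). Hence no subsequence converges in law in $L^2(0,1)$, and the Brownian-bridge limit of FCAD has no counterpart here.

### 3.5 Optimality

A *reading schedule* chooses, one step at a time, a window and a time at which to read it. Each choice may depend on earlier readings and on independent randomization.

**Theorem 5 (Lower bound over all schedules).** *Let the windows be independent standard fBms. For all $n,k\ge1$, every estimator $\tilde\nu$ based on a schedule with at most $nk$ readings satisfies*
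$$\mathbb E\,W_2^2(\tilde\nu,\bar\nu)\ge\frac{c}{k\,n^{1+H}},$$
*where $c>0$ depends only on $H$. On the regular grid, the conditional mean of the barycenter quantile function attains this order for all $n$ and $k$.*

So the plain empirical barycenter, which uses no knowledge of $H$, is rate-optimal in the regime of Theorem 4.

## 4 Distributional nearest-neighbor matrix completion

Let entry $(u,j)$ of a matrix be the occupation measure $\mu_{uj}$ of patient $u$ in window $j$, observed through $n$ grid readings. Dist-NN selects a nonempty set $\mathcal N$ of rows observed in column $j$. It returns the barycenter $\hat\mu_{ij}$ of their empirical distributions. Let $\bar\mu_{ij}$ be the barycenter of their occupation measures. FCAD call $W_2^2(\hat\mu_{ij},\bar\mu_{ij})$ the variance and $W_2^2(\bar\mu_{ij},\mu_{ij})$ the bias.

**Corollary 2 (Variance of Dist-NN).** *Suppose that $\mathcal N$ is measurable with respect to a $\sigma$-field $\mathcal D$, given which the selected windows satisfy Assumption 1. Then*
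$$\mathbb E\big[W_2^2(\hat\mu_{ij},\bar\mu_{ij})\mid\mathcal D\big]\le\frac{C}{|\mathcal N|\,n^{1+H}}+n^{-\beta+o(1)}.$$

This is Theorem 3 applied conditionally. The hypothesis holds, for example, if independent patients follow Example 2, the mask is independent of the paths, and neighbors are chosen from earlier windows. The corollary does not reduce the bias, which reflects real differences between patients.

## 5 Discussion

For regularly sampled paths, the multiplicative rate $1/(nk)$ becomes $1/(kn^{1+H})$, and a law of large numbers for the loss replaces the functional limit.

Several questions remain open. The bias is determined only up to a factor $n^{o(1)}$, except for Brownian motion. Our model has a constant scale within each window and no measurement noise. Noise should matter once it is comparable to the typical increment $n^{-H}$. Finally, the results are theoretical, and we have not tested the model on monitoring records.

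## A Proof of Theorem 1

Both $\Delta$ and $R$ are unchanged by adding a constant to the path, and both scale linearly with it. By Definition 1 and Cauchy–Schwarz, it suffices to treat one process whose increments are those of standard fBm.

In Apps. A–C, $n$ is large and $\ell=\log n$. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le C\ell^Cb$. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Such complements contribute negligibly to the expectations below, by Cauchy–Schwarz, and we omit those terms. The standard normal density and distribution function are $\varphi$ and $\Phi$.

### A.1 Overview and decomposition by scale

Let $\psi\ge0$ be a nonzero smooth function with compact support in $(0,1)$. Let $\mathbb W$ be white noise on $\mathbb R\times(0,\infty)$, and set
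$$X_s=\iint r^{H-1}\Big[\psi\Big(\frac{s-u}{r}\Big)-\mathbf 1\{r>1\}\,\psi\Big(\frac{-u}{r}\Big)\Big]\,\mathbb W(du,dr).\tag{2}$$
With $\omega(v)=\int\psi(y)\psi(y+v)\,dy$, an increment of lag $v$ has variance $2\int_0^\infty r^{2H-1}[\omega(0)-\omega(v/r)]\,dr$. This is a finite multiple of $|v|^{2H}$, and we normalize $\psi$ so that the multiple is one.

For $j\ge0$, let $h_j=2^{-j}$. Let $A^j$ be the part of (2) with $r>h_j$, let $\mathcal G_j$ be generated by that part of the noise, and put $Y^j=X-A^j$. The following facts are read off from (2).

* $Y^j$ is stationary and independent of $\mathcal G_j$, with standard deviation $\sigma_j=\sigma_0h_j^H$. Both $Y^j_s$ and $A^{j+1}_s-A^j_s$ use only noise with $u\in(s-h_j,s)$.
* $A^j$ is smooth. For $m\ge1$, the process $h_j^{m-H}(A^j)^{(m)}(h_j\,\cdot)$ is stationary, with a law that does not depend on $j$.
* $Y^j$ has correlation $\rho(|s-u|/h_j)$, where $0\le\rho<1$ on $(0,1)$ and $\rho=0$ on $[1,\infty)$.

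Moreover, $2\sigma_0^2(1-\rho(v))=v^{2H}-\operatorname{Var}(A^0_v-A^0_0)$, and the last term is smooth and even. Hence, for $0<v\le1$,
$$2\sigma_0^2(1-\rho)=v^{2H}+O(v^2),\quad 1-\rho\asymp v^{2H},\quad|\rho'|\lesssim v^{2H-1},\quad|\rho''|\lesssim v^{2H-2}.\tag{3}$$

Define
$$G_j(x)=\mathbb E[F(x)\mid\mathcal G_j]=\int_0^1\Phi\Big(\frac{x-A^j_s}{\sigma_j}\Big)ds,\qquad N_j(x)=\frac{\sigma_j}{h_j}G_j'(x)=\frac1{h_j}\int_0^1\varphi\Big(\frac{x-A^j_s}{\sigma_j}\Big)ds.$$
The quantity $N_j(x)$ is a smoothed count of the time blocks of length $h_j$ that visit $x$. Since $|a|\varphi(a)\le\ell\varphi(a)+\ell\varphi(\ell)$,
$$\log(1+N_j)\text{ is }(\ell/\sigma_j)\text{-Lipschitz whenever }h_j\ge n^{-2}.\tag{4}$$

Fix $\varepsilon\in(0,1/2)$, and choose $J$ with $n^{\varepsilon-1}\le h_J<2n^{\varepsilon-1}$. We drop the index $J$ and write $h,\sigma,A,Y,G,N$. We also write $g=G'$, $D=F_n-F$ and $\mathbb E_A=\mathbb E[\,\cdot\mid\mathcal G_J]$.

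By the Borell–TIS inequality (Adler and Taylor, 2007, Thm. 2.1.1) and union bounds, w.o.p.
$$\sup_{[0,2]}|X|\le\ell,\qquad\sup_{[0,1]}|Y|\le\ell\sigma,\qquad|X_s-X_u|\le\ell\,(|s-u|\vee n^{-3})^H\ \text{ for all }s,u\in[0,2].\tag{5}$$
For the same reason, the following $\mathcal G_J$-measurable event holds w.o.p.:
$$\mathcal E=\Big\{\sup_{[0,1]}|A|\le2\ell,\quad\sup_{[0,1]}|A^{(m)}|\le\ell\sigma h^{-m}\text{ for }1\le m\le\lceil2/\varepsilon\rceil\Big\}.$$

Put $I=[\min A-\ell\sigma,\ \max A+\ell\sigma]$ and $S=\int_I(1+N(x))^{-1}dx$. The proof uses three lemmas, which are proved in App. B.

**Lemma 1 (Linearization).** *On $\mathcal E$, uniformly in $t\in(0,1)$ and with $x=G^{-1}(t)$:*

*(a) $\mathbb E_A\Delta(t)^2\lessapprox\sigma^2$.*

*(b) If $N(x)\ge\ell^8$, then $\mathbb E_A\big(\Delta(t)+D(x)/g(x)\big)^2\lessapprox\sigma^2N(x)^{-3/2}$.*

*(c) $|\mathbb E_A\Delta(t)|\lessapprox\sigma/(1+N(x))$.*

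**Lemma 2 (Error at one level).** *On $\mathcal E$, uniformly in $x$,*
$$\mathbb E_AD(x)^2=(c_H+o(1))\,n^{-1-H}g(x)+O(n^{-2}).$$

**Lemma 3 (Few levels are rarely visited).** *There is $\gamma_0>0$, depending only on $H$, such that $\mathbb E[S\mathbf 1_{\mathcal E}]\lesssim\ell h^{\gamma_0}$.*

### A.2 Proof of the theorem from the lemmas

Fix $p\ge2$ and take $\varepsilon<\min(\gamma_0/(4p),\,H/3)$.

**Conditional mean.** Work on $\mathcal E$. Let $\mathcal U=\{x:N(x)\ge\ell^8\}\subset I$, and define $\Delta^{\rm lin}(G(x))=-\mathbf 1_{\mathcal U}(x)D(x)/g(x)$. We change variables by $dt=g\,dx=(hN/\sigma)\,dx$. The complement of $I$ has negligible $G$-mass, and $|I|\lesssim\ell$. So Lemma 1(a,b) gives
$$\mathbb E_A\|\Delta-\Delta^{\rm lin}\|^2\lessapprox h\sigma\int_I(1+N)^{-1/2}dx\lessapprox h\sigma\sqrt S.$$
Lemma 2 and $n^{-2}\le h^2$ give
$$\mathbb E_A\|\Delta^{\rm lin}\|^2=\int_{\mathcal U}\frac{\mathbb E_AD^2}{g}\,dx=(c_H+o(1))\,n^{-1-H}|\mathcal U|+O(h\sigma S).$$

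We have $|I|-|\mathcal U|\lessapprox S\lessapprox\sqrt S$ and $n^{1+H}h\sigma\lesssim n^{2\varepsilon}$. By Lemma 3, the $L^p$ norm of $\sqrt S\,\mathbf 1_{\mathcal E}$ is $\lessapprox n^{-\gamma_0/(2p)}$. Also $\big||I|-R\big|\le2\ell\sigma+2\sup|Y|$. Off $\mathcal E$ we use $\|\Delta\|\le R$. Together these give
$$n^{1+H}\,\mathbb E_A\|\Delta\|^2\to c_HR\quad\text{in }L^p.\tag{6}$$

**Concentration.** Let $\lambda$ be Lebesgue measure on $[0,1]$, and let $\lambda_n$ be the uniform measure on the grid. Coupling two paths at equal times shows that $X\mapsto Q$ is 1-Lipschitz on $L^2(\lambda)$ and that $X\mapsto Q_n$ is 1-Lipschitz on $L^2(\lambda_n)$. On either space, the covariance operator of $Y$ has norm at most $3h\sigma^2$, by Schur's test. Gaussian concentration then gives, for every 1-Lipschitz $\Theta:L^2(0,1)\to\mathbb R$ and every $q\ge1$,
$$\mathbb E_A|\Theta(\Delta)-\mathbb E_A\Theta(\Delta)|^q\le C_q(h\sigma^2)^{q/2}.\tag{7}$$
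Here $h\sigma^2\lesssim n^{-1-2H+3\varepsilon}=o(n^{-1-H})$. Taking $\Theta=\|\cdot\|$ shows that $\|\Delta\|-(\mathbb E_A\|\Delta\|^2)^{1/2}$ is $o(n^{-(1+H)/2})$ in every $L^q$. With (6), this proves Theorem 1. ∎

## B Proofs of the lemmas for Theorem 1

In B.1 and B.2 we work on $\mathcal E$, conditionally on $\mathcal G_J$. Write $a_s=(x-A_s)/\sigma$. If $f(s)$ is $\Phi(a_s)$ or $\varphi(a_s)$, then $|f^{(m)}|\lesssim(\ell/h)^m$ for $m\le\lceil2/\varepsilon\rceil$. The Euler–Maclaurin formula gives, uniformly in $x$,
$$\Big|\int f\,d\lambda_n-\int f\,d\lambda\Big|\le\frac1{2n}+O\Big(\frac{\ell}{n^2h}\Big)+O\Big(\Big(\frac{\ell}{nh}\Big)^{\lceil2/\varepsilon\rceil}\Big)\le\frac1n.\tag{8}$$

### B.1 Proof of Lemma 1

**Part (a).** We have $\sup_t|\Delta(t)|\le\sup_s|X_s-X_{\lceil ns\rceil/n}|\le2\sup|Y|+\ell\sigma$. This proves (a), and also (c) when $N(x)<\ell^8$.

From now on, assume $N=N(x)\ge\ell^8$. Let $(\lambda_*,F_*,Q_*)$ denote either $(\lambda,F,Q)$ or $(\lambda_n,F_n,Q_n)$.

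**Deviation bounds.** For an interval $B$, split $\int\mathbf 1\{X_s\in B\}\,d\lambda_*$ into time blocks of length $h$. The even blocks are independent, and so are the odd blocks. Each block contributes at most $2h$. The block variances sum to at most $2h\int\operatorname{Var}_A\mathbf 1\{X_s\in B\}\,d\lambda_*$. Bernstein's inequality, (8) and $\Phi(1-\Phi)\lesssim\varphi$ give, w.o.p. for each $y$,
$$|F_*(y)-G(y)|\lesssim\ell^2h\sqrt{1+N(y)},\tag{9}$$
$$|(F_*-G)(y)-(F_*-G)(x)|\lesssim\ell\sqrt{h\,|G(y)-G(x)|}+\ell^2h.\tag{10}$$

**Part (b).** Let $w=\ell^3\sigma N^{-1/2}\le\sigma/\ell$. By (4), on $[x-w,x+w]$ we have $g\asymp g(x)$ and $|g'|\lesssim\ell g(x)/\sigma$. On this interval, therefore,
$$G(y)=t+g(x)(y-x)+O(\ell^7h).\tag{11}$$
Also $|G(x\pm w)-t|\asymp\ell^3h\sqrt N$. So (9) implies that $Q_*(t)\in(x-w,x+w]$ w.o.p.

Apply (10) on a grid of $[x-w,x+w]$ whose $G$-spacings are at most $h$, and extend by monotonicity. With (11), this gives w.o.p., uniformly on the interval,
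$$F_*(y)=F_*(x)+g(x)(y-x)+O(\ell^7hN^{1/4}).$$
Since $F_*(Q_*(t)-)\le t\le F_*(Q_*(t))$ and $g(x)=hN/\sigma$,
$$Q_*(t)=x+\frac{t-F_*(x)}{g(x)}+O(\ell^7\sigma N^{-3/4}).$$
Subtracting the two versions proves (b).

**Part (c).** Let $G_*=\mathbb E_AF_*$. For $0<t'<1-3h$, define
$$Q^{(s)}(t')=\inf\big\{y:\lambda_*\{u:|u-s|\ge h,\ X_u\le y\}\ge t'\big\}.$$
This variable is conditionally independent of $X_s$. The omitted times have mass at most $3h$, so $Q_*(t')\le Q^{(s)}(t')\le Q_*(t'+3h)$. It follows that
$$t'\le\mathbb E_AF_*(Q_*(t'))\le\int\mathbb P_A\big(X_s\le Q^{(s)}(t')\big)\,\lambda_*(ds)\le\mathbb E_AG_*(Q_*(t'+3h)),$$
$$\mathbb E_AG_*(Q_*(t'))\le\int\mathbb P_A\big(X_s<Q^{(s)}(t')\big)\,\lambda_*(ds)\le\mathbb E_AF_*(Q_*(t'+3h)-)\le t'+3h.$$
Together with $0\le G_*\le1$ and (8), these give $|\mathbb E_AG(Q_*(t))-t|\le4h$. By (11), $|\mathbb E_AQ_*(t)-x|\lessapprox h/g(x)=\sigma/N$. Subtracting the two versions proves (c). ∎

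### B.2 Proof of Lemma 2

By (8), $|\mathbb E_AD(x)|\le1/n$, so it suffices to compute the variance. Let $\Lambda_i=n^{-1}\delta_{i/n}-\lambda|_{((i-1)/n,\,i/n]}$, which has total mass zero. Then $D(x)=\sum_i\xi_i$, where $\xi_i=\int\mathbf 1\{X_s\le x\}\,d\Lambda_i$.

Put $a=a_{i/n}$ and $\varphi_i=\varphi(a)$. If $|a|>\ell$, then $\varphi_i$ and $\mathbb E_A\xi_i^2$ are both negligible. So assume $|a|\le\ell$.

For standard normals $Z_1,Z_2$ with correlation $z$, let $\varphi_2(a,b,z)$ be their joint density, and let $\mathcal C(a,b,z)=\operatorname{Cov}(\mathbf 1\{Z_1\le a\},\mathbf 1\{Z_2\le b\})$. Recall that $\partial_z\mathcal C=\varphi_2$ and $\partial_z\varphi_2=\partial_a\partial_b\varphi_2$. We have
$$\operatorname{Cov}_A(\xi_i,\xi_{i+d})=\iint C(s,u)\,\Lambda_i(ds)\Lambda_{i+d}(du),\qquad C(s,u)=\mathcal C(a_s,a_u,\rho(v)),\quad v=\frac{|s-u|}{h}.$$
Set $d_0=\lceil\ell^{3/(1-H)}\rceil$.

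**Distant cells.** As in Altmeyer (2021), we bound a mixed derivative. It vanishes for $v\ge1$. For $v<1$, write $\varphi_2$ as $\varphi(a_s)$ times a normal density with standard deviation $\sqrt{1-\rho^2}\asymp v^H$. This gives
$$\varphi_2\lesssim\varphi_iv^{-H},\qquad|\partial_a\varphi_2|+|\partial_b\varphi_2|\lesssim\ell\varphi_iv^{-2H},\qquad|\partial_z\varphi_2|\lesssim\ell\varphi_iv^{-3H}.$$
The chain rule, (3) and $|\partial_sa_s|\le\ell/h$ then yield
$$|\partial_s\partial_uC|\lesssim\ell^2h^{-2}\varphi_i\,(v^{-H}+v^{-1}+v^{H-2})\lesssim\ell^2\frac{\varphi_i}{\sigma}|s-u|^{H-2}.$$
The terms with $|d|>d_0$ therefore sum to $O(\ell^2d_0^{H-1})\,n^{-2-H}\varphi_i/\sigma=o(n^{-2-H}\varphi_i/\sigma)$.

**Nearby cells.** Let $|d|\le d_0$. Since $|\partial_a\mathcal C|\le\varphi(a)$ and $|\partial_b\mathcal C|\le\varphi(b)$, replacing $a_s$ and $a_u$ by $a$ changes $C$ by $\lessapprox\varphi_i/(nh)$. By (3), for some $c>0$,
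$$\mathcal C(a,a,1)-\mathcal C(a,a,\rho)=\int_\rho^1\frac{e^{-a^2/(1+z)}}{2\pi\sqrt{1-z^2}}\,dz=\frac{\varphi_i\,|s-u|^H}{\sqrt{2\pi}\,\sigma}\,(1+O(n^{-c})).$$
Constants integrate to zero against $\Lambda_i$. After decreasing $c$, and with $\Lambda=\delta_1-\lambda$, we obtain
$$\operatorname{Cov}_A(\xi_i,\xi_{i+d})=\frac{\varphi_i}{\sigma n^{2+H}}\Big(-\frac{e_d}{\sqrt{2\pi}}+O(n^{-c})\Big),\qquad e_d=\iint|s-u-d|^H\Lambda(ds)\Lambda(du).$$

**Summation.** Expand $\Lambda\otimes\Lambda$ and sum over $|d|\le m$. Each of the three terms that involve $\lambda$ equals, up to its sign, $2(m+\frac12)^{1+H}/(1+H)+O(m^{H-1})$. Hence
$$\sum_{|d|\le m}e_d=2\sum_{d=1}^md^H-\frac{2(m+\frac12)^{1+H}}{1+H}+o(1)\longrightarrow2\zeta(-H)=-\sqrt{2\pi}\,c_H.$$
Indices $i$ within $d_0$ of an endpoint contribute $O(d_0n^{-2-H}/\sigma)=O(n^{-2})$. Finally, $\sum_i\varphi_i=n\sigma g(x)+O(1)$ by (8). ∎

### B.3 Proof of Lemma 3

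**Every level in the range is visited at many scales.** Let $I_j(s)$ be the dyadic interval of length $h_j$ that contains $s$, and let $Z^i=A^i-A^{i-1}$. Put
$$K_0(s)=\sup_{[0,1]}|(A^0)'|,\qquad K_i(s)=h_i^{-H}\sup_{I_i(s)}\big(|Z^i|+h_i|(Z^i)'|\big)\quad(1\le i\le J).$$
For fixed $s$, these variables are independent. By scaling and Borell–TIS, the moments $\mathbb Ee^{K_i(s)}$ are uniformly bounded. They depend on $s$ only through $I_J(s)$. A Chernoff bound and a union bound give $\max_s\sum_iK_i(s)\le CJ$ with probability at least $1-h$.

For $u\in I_j(s)$, we bound the scales $i>j$ by their size and the scales $i\le j$ by their derivative:
$$\frac{|A_s-A^j_u|}{\sigma_j}\lesssim\sum_{i>j}2^{-H(i-j)}K_i(s)+\sum_{i\le j}2^{-(1-H)(j-i)}K_i(s).$$
Summed over $j<J$, the right side is $\lesssim J$. So it is bounded by a constant for at least half of these $j$. Thus there is $c>0$ such that, with probability at least $1-h$,
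$$T(x):=\#\{j<J:N_j(x)\ge c\}\ge J/2\quad\text{for all }x\in A([0,1]).\tag{12}$$

**Visits multiply.** Fix $x$ and put $\theta=2^{1-H}>1$. Since $G_j'(x)$ is a martingale, $\mathbb E[N_{j+1}\mid\mathcal G_j]=\theta N_j$. The integrand defining $N_{j+1}$ lies in $[0,\frac12]$, and it is conditionally independent at times that are $h_j$ apart. So $\operatorname{Var}(N_{j+1}\mid\mathcal G_j)\le2\theta N_j$.

Choose $M$ so large that $M'=(M+2)/\theta<M$. By Cauchy–Schwarz,
$$\mathbb E\Big[\frac{N_{j+1}}{M+N_{j+1}}\,\Big|\,\mathcal G_j\Big]\ge\frac{(\theta N_j)^2}{(M+2)\theta N_j+(\theta N_j)^2}=\frac{N_j}{M'+N_j}.$$
With $\alpha=(1+c/M)/(1+c/M')<1$, this implies
$$\mathbb E\Big[\frac{M}{M+N_{j+1}}\,\Big|\,\mathcal G_j\Big]\le\frac{M'}{M'+N_j}\le\alpha^{\mathbf 1\{N_j\ge c\}}\frac{M}{M+N_j}.$$
Iterating gives $\mathbb E[\alpha^{-T(x)}M/(M+N(x))]\le1$. By (12),
$$\mathbb E\,\frac{\mathbf 1\{x\in A([0,1])\}}{1+N(x)}\le\alpha^{J/2}+h.$$
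Integrating over $|x|\le2\ell$, and adding $2\ell\sigma$ for the margins of $I$, proves the lemma. ∎

## C Proof of Theorem 2

The statement for regular windows follows from the one for fBm by Cauchy–Schwarz. We keep the notation of App. A, with $\varepsilon$ arbitrary. Put $r_j=\sigma_j/\ell$ and $\delta_j=\ell^8h_j$, and define $\kappa_j$ by $\ell\kappa_j^H=r_j/5$. Then $\kappa_j\le\delta_j\lessapprox\kappa_j$. Almost surely $\nu$ has no atoms, since $\mathbb P(X_s=X_u)=0$ for $s\ne u$. Thus $F(Q(t))=t$.

### C.1 Rare and frequent levels

W.o.p., for all $j$ with $h_j\ge n^{-2}$ and all $|y|\le2\ell$,
$$|F(y)-G_j(y)|\lesssim\ell^2h_j\sqrt{1+N_j(y)},\qquad N_{j+1}(y)\ge\theta N_j(y)-C\ell^2\sqrt{1+N_j(y)}.\tag{13}$$
For fixed $j$ and $y$, both bounds follow from the block argument used for (9), given $\mathcal G_j$. No Riemann sum occurs, so $\mathcal E$ is not needed. For the second bound, the block contributions lie in $[0,1]$ and have total mean $\theta N_j$. A union bound covers the points of $n^{-5}\mathbb Z$. The remaining $y$ follow because $F$ is monotone, $G_j$ is $O(n^2)$-Lipschitz, and $N_j,N_{j+1}$ are $O(n^4)$-Lipschitz.

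Combining (13) with (4) gives, for $|y|\le\ell$,
$$N_j(y)\le\ell^8\ \Longrightarrow\ F(y+r_j)-F(y)<\delta_j,\tag{14}$$
$$N_j(y)>\ell^8\ \Longrightarrow\ G_j(y-r_j)<F(y)<G_j(y+r_j).\tag{15}$$
Indeed, the increment in (14) is $O(\ell^7h_j)$. In (15), $|G_j(y\pm r_j)-G_j(y)|\gtrsim h_jN_j(y)/\ell\ge\ell^3h_j\sqrt{N_j(y)}$.

### C.2 Stretching the window

**Lemma 4 (A fixed quantile seldom lies at a rare level).** *For $0<t\le1/2$ and $j\le J$,*
$$\mathbb P\big(F(Q(t)+r_j)\le t+\delta_j\big)\lessapprox(h_j/t)^{1-H}.$$

*Proof.* Write $r,\delta,\kappa$ for $r_j,\delta_j,\kappa_j$. The bound is trivial unless $\delta<t$. In that case, on the stated event, the path hits the level $Q(t)+r/2$. By time reversal, at the cost of a factor two, we may require that it hits this level during $[0,1/2]$. Call the resulting probability $p_0$.

For $T\in[1,2]$, let $\mathcal A_T$ be the same event for the path $(T^{-H}X_{Ts})_{s\le1}$. By self-similarity, $\mathbb P(\mathcal A_T)=p_0$. Put $O_T(x)=\int_0^T\mathbf 1\{X_s\le x\}\,ds$. On $\mathcal A_T$ there is a level $z\in X([0,1])$ such that every $x$ with $|x-z|<r/4$ satisfies
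$$0\le O_T(x)-tT\le2\delta,\qquad\int_0^T\mathbf 1\{|X_s-x|<r/4\}\,ds\le2\delta.\tag{16}$$

Work on the event (5), and let $m=\min_{[0,1]}X$. Any such $x$ lies within $r/4$ of $X([0,1])$ and has $O_1(x)<4t$. Therefore $x\in[m-r,\ m+\ell(4t)^H+r]$. This interval does not depend on $T$, and its length is $\lessapprox t^H$.

Now fix $x$. Let $\mathcal T_x$ be the set of $T\in[1,2]$ that satisfy (16), and suppose it is nonempty with supremum $T^*$. Cut $[0,T^*]$ into pieces of length $\kappa$. A piece on which $X$ hits $x$ stays within $r/5$ of $x$. By the second part of (16), there are at most $2\delta/\kappa+1$ such pieces.

The remaining times form at most $2\delta/\kappa+2$ intervals. On each of them, $T\mapsto O_T(x)-tT$ is affine with slope $1-t$ or $-t$. The first part of (16) gives
$$|\mathcal T_x|\le2\delta+\kappa+(2\delta/\kappa+2)\,2\delta/t\lessapprox h_j/t.$$
By Fubini's theorem, $\frac r2\int_1^2\mathbf 1_{\mathcal A_T}\,dT\lessapprox t^H\,h_j/t$. Taking expectations gives $p_0\lessapprox(h_j/t)^{1-H}$. ∎

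### C.3 Upper bound

Let $U(t)=\sigma/(1+N(G^{-1}(t)))$. By Lemma 1(c), $|\mathbb E_A\Delta|\lessapprox U$ on $\mathcal E$. We claim that, for $t\le1/2$ and $h\le\eta\le1/2$,
$$\mathbb EU(t)\lessapprox h\,t^{H-1},\qquad\int_0^\eta U\lessapprox h\,\eta^H\ \text{ w.o.p.}\tag{17}$$

For the first claim, let $y=Q(t)$. By (15), either $N(y)\le\ell^8$ or $|G^{-1}(t)-y|<r_J$. Using (4) in the latter case, we get $U(t)\lessapprox\sigma/(1+N(y))$ in both.

Let $j\le J$ be the last index with $N_j(y)\le\ell^8$. It exists because $N_0\le1$. By (13), $N_{i+1}(y)\ge\theta(1-C\ell^{-2})N_i(y)$ for $j<i<J$. Since $J\lesssim\ell$, we get $1+N(y)\gtrsim\theta^{J-j}$, and so $U(t)\lessapprox h\,h_j^{H-1}$. By (14), the event of Lemma 4 holds for this $j$. Summing over its possible values,
$$\mathbb EU(t)\lessapprox\sum_{j\le J}h\,h_j^{H-1}(h_j/t)^{1-H}\lessapprox h\,t^{H-1}.$$

For the second claim, $U\le\min(\sigma,\,h(G^{-1})')$. So the integral is at most $h\sigma+h[G^{-1}(\eta)-G^{-1}(h)]$. We have $G^{-1}(h)\ge\min A-\ell\sigma$. By (5), $A\le\min A+C\ell\eta^H$ on a time interval of length $2\eta$, and hence $G^{-1}(\eta)\le\min A+C\ell\eta^H$. This proves (17).

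Let $\|f\|=1$. On a dyadic piece $P=(\eta/2,\eta]$ with $2h\le\eta\le1/2$, Cauchy–Schwarz and (17) give
$$\mathbb E\Big(\int_PU|f|\Big)^2\le\mathbb E\Big[\int_PU\cdot\int_PUf^2\Big]\lessapprox h^2\eta^{2H-1}\le h^\beta.$$
On $(0,h]$, the same quantity is at most $h\sigma^2\lesssim h^\beta$. There are $O(\ell)$ pieces, and the symmetry $\mathbb W\mapsto-\mathbb W$ covers $(1/2,1)$. Thus $\mathbb E\langle\mathbb E_A\Delta,f\rangle^2\lessapprox h^\beta$.

By (7), $\operatorname{Var}_A\langle\Delta,f\rangle\lesssim h\sigma^2\lesssim h^\beta$. Since $h^\beta\lesssim n^{-\beta+2\varepsilon}$ and $\varepsilon$ is arbitrary, the upper bound follows.

### C.4 Lower bound

The function $q=\mathbb EQ$ is nondecreasing, while $\mathbb EQ_n$ is constant on each cell $((i-1)/n,i/n]$. Suppose that $q(t')-q(t)\ge d$ for two points $t<t'$ of one cell. Then $|\mathbb E\Delta|\ge d/2$ either on the part of the cell left of $t$ or on the part right of $t'$.

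Almost surely, fBm has a continuous, hence bounded, occupation density $L$ (Berman, 1973). So $q(t')-q(t)\ge(t'-t)\,\mathbb E[1/\sup L]$. Cutting each cell into thirds gives $\|\mathbb E\Delta\|^2\gtrsim n^{-2}$.

Next, choose $j$ with $1/(4n)<\delta_j\le1/(2n)$. At $y=\min X$ we have $F(y)=0$, so the conclusion of (15) fails. Thus (14) applies, and $Q(\delta_j)\ge\min X+r_j$ w.o.p. By (5), $Q(\kappa_j)\le\min X+r_j/5$ w.o.p. Hence $q(\delta_j)-q(\kappa_j)\ge r_j/2$, and
$$\|\mathbb E\Delta\|^2\ge\kappa_jr_j^2/16=n^{-1-2H-o(1)}.\qquad∎$$

## D Proofs of the barycenter results

### D.1 Proof of Theorem 3

By (1) and independence, the risk equals
$$\frac1{k^2}\sum_j\big(\mathbb E\|\Delta_j\|^2-\|\mathbb E\Delta_j\|^2\big)+b_{n,k}.$$
By Cauchy–Schwarz, $\mathbb ER_j\lesssim1$, and $\mathbb P(R_j\le r)\to0$ as $r\to0$ uniformly over regular windows. So $\mathbb ER_j\asymp1$. Theorem 1 evaluates $\mathbb E\|\Delta_j\|^2$. Theorem 2 gives $\|\mathbb E\Delta_j\|^2\le n^{-\beta+o(1)}=o(n^{-1-H})$, as well as both claims about $b_{n,k}$. ∎

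### D.2 Proof of Corollary 1

We have $\mathbb ER=2\sqrt{2/\pi}$ and $|\zeta(-\frac12)|=\zeta(\frac32)/(4\pi)$, which gives the first term.

For the second term we use two classical facts about a random walk $S_0=0,S_1,\dots,S_{n-1}$.

* Its $i$-th smallest value has the law of $\max_{m\le i-1}S_m+\min_{m\le n-i}S'_m$, where $S'$ is an independent copy (Wendel, 1960).
* $\mathbb E\max_{m\le i}S_m=\sum_{m=1}^i\mathbb ES_m^+/m$ (Kac, 1954).

Here $\mathbb ES_m^+=\sqrt{m/(2\pi n)}$, and $\sum_{m=1}^im^{-1/2}=2\sqrt{i+1/2}+\zeta(\frac12)+O((i+1)^{-3/2})$. The two $\zeta(\frac12)$ terms cancel. Put $t_i=(i-\frac12)/n$ and $m_i=\min(i,n+1-i)$. On the $i$-th cell,
$$\mathbb EQ_n=q(t_i)+O(n^{-1/2}m_i^{-3/2}),\qquad q(t)=\sqrt{2/\pi}\,\big(\sqrt t-\sqrt{1-t}\big).$$
Letting $n\to\infty$ shows that $q=\mathbb EQ$. The remainder has squared norm $O(n^{-2})$. The main term has squared norm
$$\sum_i\int_{(i-1)/n}^{i/n}(q(t_i)-q(t))^2dt=\sum_i\frac{q'(t_i)^2}{12n^3}\big(1+O(m_i^{-1})\big)=\frac{\log n}{12\pi n^2}+O(n^{-2}).\qquad∎$$

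### D.3 Proof of Theorem 4 and Remark 1

Let $Z_j=n^{(1+H)/2}(\Delta_j-\mathbb E\Delta_j)$. Since $\beta-1-H=\min(H,1-H)>\gamma$, we have $kn^{1+H}b_{n,k}\to0$. It therefore suffices to study $k^{-1/2}\sum_jZ_j$.

By Theorems 1 and 2, $\|Z_j\|$ has bounded moments of every order, and $\|Z_j\|^2-c_H\tau_jR_j\to0$ in $L^1$. By Theorem 2, $\sup_{\|f\|=1}\mathbb E|\langle Z_j,f\rangle|\to0$. Interpolating with the fourth moment gives $\sup_{\|f\|=1}\mathbb E\langle Z_j,f\rangle^2\to0$. This proves the claim about inner products in Remark 1.

By independence, it also gives $\mathbb E\langle Z_j,Z_{j'}\rangle^2\to0$ uniformly in $j\ne j'$. Distinct unordered pairs are uncorrelated, so
$$\mathbb E\Big(\frac1k\sum_{j\ne j'}\langle Z_j,Z_{j'}\rangle\Big)^2=\frac2{k^2}\sum_{j\ne j'}\mathbb E\langle Z_j,Z_{j'}\rangle^2\to0.$$
Therefore
$$kn^{1+H}W_2^2(\hat{\bar\nu}_n,\bar\nu)-\frac{c_H}k\sum_j\tau_jR_j\to0\quad\text{in probability}.\tag{18}$$
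The average in (18) is bounded away from zero in probability. To see this, apply Markov's inequality to the fraction of windows with $R_j\le r$, for small $r$.

For standard fBm, self-similarity and the ergodic theorem give $n^{H-1}\hat V\to\sqrt{2/\pi}$ and $n^{H-1}\hat V^{(2)}\to2^H\sqrt{2/\pi}$ in every $L^p$. Also $\hat R\to R$ in every $L^p$. After scaling, these limits transfer uniformly to regular windows by Cauchy–Schwarz. So (18) also holds with $\hat e$ in place of $W_2^2$, and $\hat H\to H$ in probability. ∎

## E Proof of Theorem 5

For the upper bound, the errors $\mathbb E[Q_j\mid\text{readings}]-Q_j$ are independent and centered. Each has second moment at most $\mathbb E\|\Delta_j\|^2\lesssim n^{-1-H}$. The rest of this appendix proves the lower bound.

**Hidden coordinates.** Let $m=2n$, and cut each window into cells $C_i=[(i-1)/m,\,i/m]$. Represent the window by (2), minus its initial value. Let $\xi_i$ be the standardized white-noise mass of the box
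$$\Big[\frac{i-1}m,\frac{i-1/2}m\Big]\times\Big[\frac1{4m},\frac1{2m}\Big].$$
Then $X=X^\circ+\sum_i\xi_i\chi_i$, where the $\xi_i$ are independent standard normals, independent of $X^\circ$. The function $\chi_i(s)=\operatorname{Cov}(X_s,\xi_i)$ is nonnegative and vanishes outside the interior of $C_i$. It satisfies $\sup\chi_i\lesssim m^{-H}$ and $\int\chi_i\asymp m^{-1-H}$.

**Overlaps.** Define
$$\mathcal J_i=\Big[\min_{C_i}(X^\circ-|\xi_i|\chi_i),\ \max_{C_i}(X^\circ+|\xi_i|\chi_i)\Big],\qquad M_i=\#\{i':\mathcal J_{i'}\cap\mathcal J_i\ne\emptyset\}.$$
The length of $\mathcal J_i$ is at most $o_i=\operatorname{osc}_{C_i}X+4|\xi_i|\sup\chi_i$. This is a seminorm of the noise, with mean and Lipschitz constant $O(m^{-H})$.

Let $d=|i-i'|\ge1$, and write $X_{i/m}-X_{i'/m}=(d/m)^HZ$ with $Z$ standard normal. Removing the component of the noise along $Z$ gives $o_i+o_{i'}\le m^{-H}(V+C|Z|)$, where $V$ is independent of $Z$ and $\mathbb EV\lesssim1$. An overlap forces $d^H|Z|\le V+C|Z|$, which has probability $\lesssim d^{-H}$. Hence $\mathbb EM_i\lesssim m^{1-H}$.

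**Unread cells.** We now add the window index $j$. Let $\mathcal R$ be the set of pairs $(j,i)$ such that window $j$ is never read in the interior of $C_i$. Then $|\mathcal R|\ge mk/2$.

Condition on the randomization, all $X_j^\circ$ and all $|\xi_{ji}|$. Changing the signs $\epsilon_{ji}$ of the $\xi_{ji}$ with $(j,i)\in\mathcal R$ changes no reading. It therefore changes neither $\mathcal R$ nor the estimate. So the cube of signs is partitioned into subcubes, on each of which $\mathcal R$ is the set of free coordinates and the estimate is constant.

Let $\mathcal H$ also record the subcube. Bessel's inequality gives
$$\mathbb E\big[W_2^2(\tilde\nu,\bar\nu)\mid\mathcal H\big]\ge\frac1{k^2}\sum_{(j,i)\in\mathcal R}\|f_{ji}\|^2,\qquad f_{ji}=\mathbb E[\epsilon_{ji}Q_j\mid\mathcal H].$$

Since $\int Q_j=\int X_j$, we have $\int f_{ji}=|\xi_{ji}|\int\chi_i$. Suppose that $a$ of the intervals $\mathcal J_{ji'}$ lie strictly below $\mathcal J_{ji}$ and that $b$ lie strictly above it. Whatever the other signs, flipping $\epsilon_{ji}$ leaves $Q_j$ unchanged outside $[a/m,\,1-b/m]$. This interval has length $M_{ji}/m$. By Cauchy–Schwarz,
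$$\|f_{ji}\|^2\gtrsim m^{-1-2H}\,\xi_{ji}^2/M_{ji}.$$

Finally, $\mathbb P(|\xi_{ji}|<1/4)<1/5$, so $\mathbb E\sum_{\mathcal R}|\xi_{ji}|\ge\frac14(\frac12-\frac15)mk$. Another application of Cauchy–Schwarz gives
$$\mathbb E\sum_{\mathcal R}\frac{\xi_{ji}^2}{M_{ji}}\ge\frac{\big(\mathbb E\sum_{\mathcal R}|\xi_{ji}|\big)^2}{\sum_{j,i}\mathbb EM_{ji}}\gtrsim k\,m^H.$$
The risk is therefore at least a constant times $k^{-2}m^{-1-2H}\cdot km^H\asymp1/(kn^{1+H})$. ∎
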